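\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\sT{\mathsf{T}}
\def\ii{\mathrm{i}}
\allowdisplaybreaks

\title{Estimation of Skill Distributions from Sparse Tournaments:\\
The Minimax Rate Is $(\log^* n/\log n)^{2\eta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the skill distribution of $n$ players can be learned from a Bradley-Terry-Luce tournament that is too sparse to rank them. Skills are drawn independently from an unknown, compactly supported $\eta$-H\"older density, and each pair of players meets with probability $p$. When the mean number of opponents $np$ is constant, we prove that the minimax mean squared error has order $(\log^* n/\log n)^{2\eta}$, where $\log^*$ is the iterated logarithm. From constant $np$ up to the connectivity threshold $np=\log n$, the order is $((\log^* n-\log^*(np))/\log n)^{2\eta}$. We also find the minimax Wasserstein risk without smoothness assumptions, and the rates for regular schedules without short cycles, where $\log\log n$ takes the place of $\log^* n$. The optimal estimator counts outcome patterns on trees whose branching numbers grow like a tower of exponentials. The matching lower bound rests on a theta function identity for the winning probability, which exposes an approximate symmetry of the whole tournament.
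\end{abstract}

\section{Introduction}

Many participants on an online gaming platform play a handful of games and leave. Such a record says little about any one of them, and the games may not even connect the players into one network. Can it still reveal how skill is spread across the population, and with what precision? We answer this question for the tournament model of Jadbabaie, Makur, and Shah \cite{JMS}.

In this model, players $1,\dots,n$ have skills $\alpha_1,\dots,\alpha_n$ drawn independently from an unknown probability density function (PDF) $f$ on $I=[\delta,1]$, where $0<\delta<1$. The schedule is a graph $G$ on the players, independent of the skills. Unless stated otherwise, it is the Erd\H{o}s-R\'enyi graph $\cG(n,p)$. Adjacent players play $k$ games. Given the skills, the games are independent and follow the \emph{Bradley-Terry-Luce (BTL)} rule \cite{Zermelo,BT}:
\begin{equation}\label{eq:btl}
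\P(j\text{ beats }i\mid\alpha_1,\dots,\alpha_n)=\frac{\alpha_j}{\alpha_i+\alpha_j}.
\end{equation}
We observe $G$ and the outcomes, and wish to estimate $f$. The method of \cite{JMS} first estimates every skill, so for fixed $k$ it needs $np/\log n\to\infty$. We study the regime $np\le\log n$.

\begin{table}[t]
\centering
\caption{Risk bounds for fixed $k$, up to constant factors. Here $\ell=\log^*n-\log^*(np)$. The first row is as stated in \cite{JMS} for the class of PDFs used there.}
\label{tab}
\vspace{.1in}
\small
\begin{tabular}{llccl}
\toprule
\textbf{Schedule}&\textbf{Loss}&\textbf{Upper bound}&\textbf{Lower bound}&\\
\midrule
$\cG(n,p)$, $np\gg\log n$&MSE&$(\log n/(np))^{\eta/(\eta+1)}$&$n^{-2\eta/(2\eta+1)}$&\cite{JMS}\\
$\cG(n,p)$, $1\lesssim np\le\log n$&MSE&$(\ell/\log n)^{2\eta}$&matching&Theorem \ref{thm:mse}\\
$\cG(n,p)$, $1\lesssim np\le\log n$&$W_1$&$\ell/\log n$&matching&Theorem \ref{thm:w}\\
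$d$-regular, large girth&MSE&$\big(\frac{\log\log n}{\log d\,\log n}\big)^{2\eta}$&matching&Theorem \ref{thm:reg}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Contributions.} Our main result is the order of the minimax \emph{mean squared error (MSE)} for all mean degrees between a constant and $\log n$; see Table \ref{tab}. For constant mean degree it is $(\log^*n/\log n)^{2\eta}$. This holds even when $np<1$, so that every connected group of players has size $O(\log n)$.

Neither of the two natural guesses is correct. Given a player's skill, the numbers of wins and losses are nearly Poisson, which suggests the Poisson mixture rate $(\log\log n/\log n)^{2\eta}$. Moment matching, the usual source of lower bounds for mixtures, suggests $(\log n)^{-2\eta}$. The truth lies strictly between them. Informally, the rate is $(L/\log n)^{2\eta}$, where $L$ is the radius at which the fastest growing neighborhoods of the schedule reach about $\log n$ players. Propositions \ref{prop:up} and \ref{prop:low} give the two halves of this principle for general graphs.

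\medskip\noindent{\bf Related work.} Besides \cite{JMS}, the closest work is that of Diel, Le Corff, and Lerasle \cite{DLL}, who proposed learning the skill distribution when each player has a bounded number of games. They bound the excess risk of the maximum likelihood estimator on round-robin schedules, measured by a limiting log-likelihood. A Bayesian approach appears in \cite{LLV}. Our losses instead measure the error in the skill distribution itself.

Without a network, the analogous problem is to estimate a mixing distribution from independent counts. The Poisson rate quoted above is due to Hengartner \cite{Hengartner}; see also \cite{RR}. Binomial mixtures are treated under Wasserstein loss in \cite{TKV,VKVK} and under smoothness in \cite{LK}. We use the passage from moments to distributions by polynomial approximation that is standard in this literature.

Several other ideas in our proofs have classical origins. That winning rates determine skills goes back to Zermelo \cite{Zermelo}, and a continuum analogue for random graphs is in \cite{CDS}. Lemma \ref{lem:edge} combines a quantitative form of the variation diminishing property of the Cauchy kernel \cite{Karlin} with rational interpolation \cite{Walsh}. Step 2 of our algorithm is a regularized Rayleigh-Ritz approximation. Our elliptic coordinate is the one from Zolotarev's problem, which governs the singular values of Cauchy matrices \cite{BeckT}. The lower bound combines Lindeberg's replacement method with an approximate form of the gauge, or holographic, transformations of graphical models \cite{CC,Valiant}.

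\medskip\noindent{\bf Notation.} Logarithms are natural. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ for $x>1$. We write $W_1$ for the Wasserstein-1 distance, $\mathsf{TV}$ for total variation distance, and $\ii=\sqrt{-1}$. The subgraph induced by the players within distance $L$ of $i$ is $N_L(i)$, and $|N_L(i)|$ is its number of vertices. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\delta,\eta,B,k,\lambda_0$ of the model, the rest of which are introduced next.

\section{Estimation algorithm}

\noindent{\bf Overview.} A player of skill $x$ loses to a random opponent with probability $g_f(x)$. We describe the law of this probability by its Stieltjes transform $\Phi_f$:
\begin{equation}\label{eq:g}
g_f(x)\triangleq\int_I\frac{y}{x+y}f(y)\,dy,\qquad
\Phi_f(z)\triangleq\int_I\frac{f(x)}{z-g_f(x)}\,dx.
\end{equation}
The algorithm finds many disjoint copies of one small tree in the schedule, estimates $\Phi_f$ from the outcomes on these copies, and fits a PDF to the result. It never estimates an individual skill.

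\medskip\noindent{\bf Setup.} Fix $\delta\in(0,1)$, $\eta,B,\lambda_0>0$, and $k\ge1$. Since \eqref{eq:btl} is invariant under scaling, a normalization is needed, and we fix the geometric mean. Let $\cQ$ be the set of PDFs $f$ supported in $I$ with $f\le B$ and $\int f(x)\log x\,dx=\frac12\log\delta$. Let $\cP$ consist of those $f\in\cQ$ that have $s=\lceil\eta\rceil-1$ derivatives on $\R$ and satisfy $|f^{(s)}(x)-f^{(s)}(y)|\le B|x-y|^{\eta-s}$ for all $x,y\in\R$. Throughout, $B$ exceeds a sufficiently large constant $B_0(\delta,\eta,k)$. For $\lambda_0\le np\le\log n$, put
\[
\ell\triangleq\log^*n-\log^*(np)\ge1.
\]

\noindent{\bf Estimation error.} We consider the minimax risks
\[
R_{\mathsf{MSE}}\triangleq\inf_{\hat f}\sup_{f\in\cP}\E\big[\|\hat f-f\|_2^2\big],\qquad
R_{\mathsf W}\triangleq\inf_{\hat f}\sup_{f\in\cQ}\E\big[W_1(\hat f,f)\big].
\]
The infima range over all, possibly randomized, estimators based on $G$ and the outcomes.

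\medskip\noindent{\bf Step 1: Collect probes.} Take integers $D_1,\dots,D_L\ge2$, and let $m_0=1$, $m_i=D_1\cdots D_i$, and $m=m_L$. Let $\sT_0$ be a single edge, rooted at one end. To form $\sT_i$, glue $D_i$ copies of $\sT_{i-1}$ at their roots, and join the glued vertex to a new root. By induction, $\sT_i$ has $m_i$ leaves below its root and at most $2m_i-1$ edges. A \emph{probe} consists of two copies of $\sT_L$ and one copy of $\sT_0$, glued at their roots. It has at most $4m$ vertices.

For $\cG(n,p)$, we choose the branching numbers as follows. With a sufficiently small constant $c_1>0$, set
\begin{equation}\label{eq:caps}
m_*=\lfloor c_1\log n/\ell\rfloor,\qquad E_1=\max\{2,\lceil np\rceil\},\qquad E_{i+1}=\lceil e^{E_i}\rceil.
\end{equation}
Let $L$ be the least integer with $E_1\cdots E_L\ge m_*$, and put
\begin{equation}\label{eq:D}
D_i=E_i\quad(i<L),\qquad D_L=\lceil m_*/(E_1\cdots E_{L-1})\rceil.
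\end{equation}
For large $n$, this gives $2\le D_L\le E_L$ and $m_*\le m\le2m_*$.

We make $\lfloor n/(8m)\rfloor$ attempts to embed a probe in $G$. Each starts at an unused player and proceeds downward. When a placed player needs $D$ children, we split the unused players by index into $D$ groups of nearly equal size and take the player's first opponent in each group. If some group has none, the attempt is abandoned. Every placed player is marked as used, whether or not the attempt succeeds.

\medskip\noindent{\bf Step 2: Estimate $\Phi_f$.} We use only the first game on each edge of each probe. Let $\Omega$ be the set of outcome patterns on $\sT_L$, so that $|\Omega|\le4^m$, and let $(e_\omega)$ be the standard basis of $\R^\Omega$. A probe yields two patterns $\omega,\omega'\in\Omega$, and the indicator $\zeta$ that its root loses on $\sT_0$. Let $\hat b$, $\hat A_0$, and $\hat A_1$ be the averages over the probes of
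\[
e_\omega,\qquad\tfrac12(e_\omega e_{\omega'}^\top+e_{\omega'}e_\omega^\top),\qquad
\tfrac{\zeta}{2}(e_\omega e_{\omega'}^\top+e_{\omega'}e_\omega^\top).
\]
With $\varepsilon=n^{-1/8}$, define
\begin{equation}\label{eq:ridge}
\hat\Phi(z)\triangleq\hat b^\top\big(z\hat A_0-\hat A_1+5\varepsilon\,\mathrm{Id}\big)^{-1}\hat b,\qquad z\in[2,3].
\end{equation}

\noindent{\bf Step 3: Estimate $f$.} Return a PDF $\hat f$ in the relevant class, $\cP$ or $\cQ$, that minimizes $\sup_{z\in[2,3]}|\Phi_{\hat f}(z)-\hat\Phi(z)|$ to within $1/n$.

\medskip\noindent{\bf Algorithm, in summary.} Embed disjoint probes, evaluate \eqref{eq:ridge}, and fit $\hat f$. If fewer than $\sqrt n$ probes are found, or if the matrix in \eqref{eq:ridge} is not positive definite for some $z$, return a fixed member of the class. Step 1 and each evaluation of \eqref{eq:ridge} take polynomial time. We do not study the running time of the fit in Step 3.

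\section{Main results}

We first state the minimax rates and then the two general bounds from which they follow.

\medskip\noindent{\bf Tight minimax bounds on skill PDF estimation.}

\begin{theorem}[Minimax MSE]\label{thm:mse}
For all sufficiently large $n$ and all $p$ with $\lambda_0\le np\le\log n$,
\[
c\left(\frac{\log^*n-\log^*(np)}{\log n}\right)^{2\eta}\le R_{\mathsf{MSE}}\le
C\left(\frac{\log^*n-\log^*(np)}{\log n}\right)^{2\eta}.
\]
The estimator $\hat f$ attains the upper bound.
\end{theorem}

In particular, raising the mean number of opponents from a constant to $\log n$ improves the MSE by a factor of order only $(\log^*n)^{2\eta}$. The iterated logarithm persists without smoothness.

\begin{theorem}[Minimax Wasserstein Risk]\label{thm:w}
Under the same conditions, $c\,\ell/\log n\le R_{\mathsf W}\le C\ell/\log n$, and $\hat f$ attains the upper bound.
\end{theorem}

Our probes rely on the rare players who have many opponents. The next result shows that giving everyone the same constant number of opponents makes the rate strictly worse.

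\begin{theorem}[Regular Schedules]\label{thm:reg}
Let $G$ be a $d$-regular graph on $n$ players with $3\le d\le\log n$ and girth at least $4\log\log n$. For all sufficiently large $n$, with constants that do not depend on $d$ or $G$,
\[
R_{\mathsf{MSE}}\asymp\left(\frac{\log\log n}{\log d\,\log n}\right)^{2\eta},\qquad
R_{\mathsf W}\asymp\frac{\log\log n}{\log d\,\log n}.
\]
\end{theorem}

The upper bounds are proved in Appendix \ref{app:up} and the lower bounds in Appendix \ref{app:low}. We add two remarks. First, the negative entropy, proposed as a skill score in \cite{JMS}, can be estimated consistently at constant mean degree. Indeed, $t\log t$ is uniformly continuous on $[0,B]$, so it suffices to plug in $\hat f$. Second, \cite{JMS} fixes the scale differently, by requiring $f$ to be bounded below near $1$. Our Wasserstein upper bounds cover that class once the error is measured for the centered log-skill; see the proof of Lemma \ref{lem:stab}. Our lower bounds use PDFs that vanish at the endpoints, and we do not claim them for that class.

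\medskip\noindent{\bf Upper bound for general schedules.}

\begin{proposition}[Probe Bound]\label{prop:up}
There is a constant $c_*>0$ with the following property. Suppose that a fixed graph contains at least $\sqrt n$ vertex-disjoint probes with branching numbers $D_1,\dots,D_L\ge2$, and that $mL\le c_*\log n$. Then Steps 2 and 3, applied to these probes, have MSE at most $Cm^{-2\eta}$ over $\cP$ and Wasserstein risk at most $C/m$ over $\cQ$.
\end{proposition}

The proof constructs statistics whose conditional mean, as a function of the root's skill, changes sign at any $m$ prescribed points. Gluing trees adds the numbers of sign changes. Crossing an edge preserves all of them, at an exponential cost in amplitude. Each level of the tree therefore costs a factor $e^{O(m)}$, and shallow trees are best. However, shallow trees with $m$ leaves are rare in a sparse random graph. The tower in \eqref{eq:caps} keeps the frequency of a probe above $e^{-O(m)}$ with only $O(\log^*m)$ levels.

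\medskip\noindent{\bf Lower bound for general schedules.} The loss at each level is unavoidable.

\begin{proposition}[Neighborhood Bound]\label{prop:low}
For all sufficiently large $n$ and each integer $1\le L\le\log\log n$, there are $f_+,f_-\in\cP$ with $\|f_+-f_-\|_2\ge c(L/\log n)^\eta$ and the following property. Let $G$ be any graph on $n$ players such that
\begin{enumerate}
\item[(i)] $L^2|N_L(i)|\le5\log n$ for every player $i$, and
\item[(ii)] $N_L(i)$ is a tree for all but at most $n^{1/L}$ players $i$.
\end{enumerate}
Then the laws of the outcomes on $G$ under $f_+$ and $f_-$ are within total variation distance $2n^{-1/L}$. The same holds for a pair in $\cQ$ with $W_1(f_+,f_-)\ge cL/\log n$.
\end{proposition}

To prove this, we write skills as an elliptic function of an angle and give the angle a density proportional to a power of a theta function. For this PDF, integrating out an opponent is almost diagonal in the Fourier basis. We then perturb the PDF at a high frequency $M$. Reversing the sign of the perturbation is nearly a symmetry of the likelihood, and each additional layer of opponents shrinks the error by a further factor $e^{-cM}$. Both propositions are proved in Appendix \ref{app:prop}.

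\section{Conclusion}

We have determined the minimax rates for learning a skill distribution from constant mean degree up to the connectivity threshold. They depend on how quickly the largest neighborhoods of the schedule grow. Natural next questions are the sharp rate for the entropy in this regime, the sharp rate for PDFs that must jump at an endpoint, and whether short cycles can improve on Theorem \ref{thm:reg}.

\appendix

\section{Proofs of propositions}\label{app:prop}

\subsection{Oscillating responses}

Fix $f\in\cQ$. Let $\mu$ be its law, write $g=g_f$, and define
\[
(\cL u)(x)\triangleq\int_I\frac{y}{x+y}u(y)\,d\mu(y).
\]
A \emph{statistic} on a rooted tree $\sT$ is a real function $\xi$ of the outcomes, with one game per edge. Its \emph{response} is $u_\xi(x)=\E[\xi\mid\text{the root has skill }x]$. Let $\cU(\sT,A)$ be the set of responses of statistics with $|\xi|\le A$. It is a compact, convex, symmetric subset of a finite-dimensional space of continuous functions on $I$.

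Two operations are available. If trees are glued at their roots, the product of statistics on them has the product of their responses as its response. If a new root is joined to the old one, then $\xi\cdot\mathbf 1\{\text{the new root loses}\}$ has response $\cL u_\xi$.

We say that a set $\cU$ of functions \emph{oscillates to order $m$} if, for every monic polynomial $q$ of degree $m$ with all roots in $I$, some $u\in\cU$ satisfies $qu\ge q^2$ on $I$. For distinct nodes $y_0,\dots,y_m\in I$ and a function $H$, write
\[
\Lambda_y(H)\triangleq\sum_{i=0}^m\frac{|H(y_i)|}{\prod_{j\ne i}|y_i-y_j|}.
\]

\begin{lemma}[Choice of Nodes]\label{lem:nodes}
Suppose that $\cU=\cU(\sT,A)$ oscillates to order $m\ge1$. For every continuous $H:I\to\R$, there are $u\in\cU$ and distinct nodes such that $\Lambda_y(H)\le C^m\int uH\,d\mu$.
\end{lemma}

\begin{proof}
A set $E\subset I$ with $\mu(E)\ge1/4$ has Lebesgue measure at least $1/(4B)$. Put $h=1/(16Bm)$. A maximal $h$-separated subset of $E$ has at least $2m\ge m+1$ points. Hence $E$ contains nodes with
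\begin{equation}\label{eq:sep}
\Lambda_y(1)\le\sum_{i=0}^m\frac{h^{-m}}{i!\,(m-i)!}\le C_1^m,\qquad C_1=32eB.
\end{equation}

If $H$ has $m+1$ distinct zeros, take them as nodes and take $u=0$. Otherwise, let $q$ be monic of degree $m$, with a root at each sign change of $H$ and its remaining roots at $\delta$. Then $qH$ has constant sign. By oscillation and symmetry, some $u\in\cU$ satisfies
\[
\int uH\,d\mu\ge J\triangleq\int|qH|\,d\mu.
\]
The $m$th divided difference of $q$ equals $1$, so $\Lambda_y(q)\ge1$ for all nodes. By \eqref{eq:sep}, this forces $\mu(|q|<C_1^{-m})<1/4$. Markov's inequality gives $\mu(|qH|>4J)\le1/4$. Thus $|H|\le4JC_1^m$ on a set of $\mu$-measure at least $1/2$. Nodes chosen in this set as in \eqref{eq:sep} satisfy $\Lambda_y(H)\le4C_1^{2m}J$.
\end{proof}

\begin{lemma}[Crossing an Edge]\label{lem:edge}
There is a constant $C_2\ge4/\delta$ such that, if $\cU=\cU(\sT,A)$ oscillates to order $m\ge1$, then the set $\mathcal V=\{C_2^m\cL u:u\in\cU\}$ has the following properties.
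\begin{enumerate}
\item[(a)] It oscillates to order $m$.
\item[(b)] For every $z\in[2,3]$, it contains a function within $Ce^{-cm}$ of $F=\frac1{z-g}-\frac1z$, uniformly on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the minimax theorem \cite{Sion}: for a function on a product of two compact convex sets that is affine and continuous in each argument, the maximum and minimum may be exchanged. Sets of measures carry the weak-$*$ topology.

(a) Fix $q$. For a probability measure $\gamma$ on $I$, let $H(y)=y\int\frac{q(x)}{x+y}\,d\gamma(x)$, so that $\int q\,\cL u\,d\gamma=\int uH\,d\mu$. For any nodes, the partial fraction expansion of $q(x)/\prod_i(x+y_i)$ gives
\[
\int\frac{q(x)^2}{\prod_{i=0}^m(x+y_i)}\,d\gamma(x)=\sum_{i=0}^m\frac{q(-y_i)\,H(y_i)}{y_i\prod_{j\ne i}(y_j-y_i)}.
\]
Therefore $\int q^2\,d\gamma\le2^{2m+1}\delta^{-1}\Lambda_y(H)$. If $C_2$ is large enough, Lemma \ref{lem:nodes} provides, for each $\gamma$, some $v\in\mathcal V$ with $\int(qv-q^2)\,d\gamma\ge0$. By the minimax theorem, a single $v$ works for all $\gamma$. Taking point masses gives $qv\ge q^2$ on $I$.

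(b) On $\operatorname{Re}w\ge0$, the function $g$ is holomorphic and $|g(w)|\le\min\{1,1/|w|\}$. The same is true of $F=g/(z(z-g))$. Cauchy's formula gives
\[
F(x)=\frac1{2\pi}\int_\R\frac{F(\ii t)}{x-\ii t}\,dt,\qquad x\in I.
\]
For any nodes, let $\Pi(x)=\prod_{i=0}^m\frac{x-y_i}{x+y_i}$. Then $|\Pi|=1$ on the imaginary axis and $|\Pi|\le(\frac{1-\delta}{1+\delta})^m$ on $I$. The residue $r_i$ of $\Pi$ at $-y_i$ satisfies $|r_i|\le2^{m+1}/\prod_{j\ne i}|y_i-y_j|$. Expanding $\Pi(x)/(x-w)$ in partial fractions in $x$ yields
\[
\frac1{x-w}=\frac{\Pi(x)}{\Pi(w)(x-w)}+\sum_{i=0}^m\frac{r_i}{\Pi(w)(w+y_i)}\cdot\frac1{x+y_i}.
\]
We insert this with $w=\ii t$ into Cauchy's formula, and obtain coefficients $a_i$ such that
\[
\sup_{x\in I}\Big|F(x)-\sum_i\frac{a_i}{x+y_i}\Big|\le Ce^{-cm},\qquad|a_i|\le C|r_i|.
\]
Now let $\gamma$ be a signed measure on $I$ of total variation norm at most $1$, and put $H(y)=y\int(x+y)^{-1}d\gamma(x)$. The last display gives $\int F\,d\gamma\le Ce^{-cm}+C^m\Lambda_y(H)$ for all nodes. Since $\int\cL u\,d\gamma=\int uH\,d\mu$, Lemma \ref{lem:nodes} provides $v\in\mathcal V$ with $\int(F-v)\,d\gamma\le Ce^{-cm}$, if $C_2$ is large enough. Again, a single $v$ works for all $\gamma$, which proves (b).
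\end{proof}

\begin{lemma}[Approximation by a Response]\label{lem:approx}
For every $z\in[2,3]$, there is a statistic $\xi$ on $\sT_L$ with $|\xi|\le e^{CmL}$ and $\sup_I|u_\xi-1/(z-g)|\le Ce^{-cm}$.
\end{lemma}

\begin{proof}
We show by induction that $\cU(\sT_i,C_2^{(i+1)m_i})$ oscillates to order $m_i$. For $i=0$ and $q(x)=x-x_0$, use the statistic $\frac4\delta(g(x_0)-\mathbf 1\{\text{the root loses}\})$ and the bound $-g'\ge\delta/4$ on $I$.

For the inductive step, factor $q$ into $D_i$ monic polynomials of degree $m_{i-1}$ and multiply the corresponding statistics. On the $D_i$ glued copies of $\sT_{i-1}$, this gives oscillation to order $m_i$ with statistics bounded by $C_2^{im_i}$. Lemma \ref{lem:edge}(a) completes the step. At $i=L$, apply Lemma \ref{lem:edge}(b) instead, and add the constant statistic $1/z$.
\end{proof}

\subsection{Stability and the proof of Proposition \ref{prop:up}}

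\begin{lemma}[Stability]\label{lem:stab}
Let $f,\tilde f\in\cQ$ and $m\ge1$, and suppose that $\sup_{[2,3]}|\Phi_f-\Phi_{\tilde f}|\le Ce^{-cm}$. Then $W_1(f,\tilde f)\le C'/m$. If $f,\tilde f\in\cP$, then also $\|f-\tilde f\|_2\le C'm^{-\eta}$.
\end{lemma}

\begin{proof}
Write $g=g_f$ and $\tilde g=g_{\tilde f}$. Let $\varphi$ be the PDF of $g(\alpha)$ for $\alpha\sim f$, and define $\tilde\varphi$ likewise. Both are supported in $[0,1]$. We proceed in three steps.

First, we compare $\varphi$ and $\tilde\varphi$. The function $\Phi_f(z)-\Phi_{\tilde f}(z)=\int\frac{\varphi(t)-\tilde\varphi(t)}{z-t}dt$ is holomorphic and bounded by $4$ on $|z|\ge3/2$. In the domain $\{3/2<|z|<5\}\setminus[2,3]$, the harmonic measure of the slit is bounded below on the circle $|z|=4$. The two-constants theorem \cite[Section 4.3]{Ransford} therefore bounds the function by $Ce^{-cm}$ on this circle, with new constants. By Cauchy's formula, $|\int t^j(\varphi-\tilde\varphi)|\le C4^je^{-cm}$ for all $j\ge0$.

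The absolute coefficients of a polynomial $P$ of degree at most $r\ge1$ sum to at most $C^r\sup_{[0,1]}|P|$. Taking $r=\lceil c'm\rceil$ with $c'$ small, we get $|\int P(\varphi-\tilde\varphi)|\le Ce^{-cm}\sup_{[0,1]}|P|$. By Jackson's theorem \cite[Chapter 7]{DL}, a function $\chi$ on $[0,1]$ with bounded $\eta'$-H\"older norm is uniformly within $Cr^{-\eta'}$ of such a polynomial. Hence
\begin{equation}\label{eq:jackson}
\Big|\int\chi(\varphi-\tilde\varphi)\Big|\le Cm^{-\eta'}\|\varphi-\tilde\varphi\|_1+Ce^{-cm}.
\end{equation}
With $\eta'=1$, this gives $W_1(\varphi,\tilde\varphi)\le C/m$.

On $[\delta/2,2]$, each derivative of $g$ is bounded and $|g'|\ge c$, uniformly in $f$. So if $f,\tilde f\in\cP$, then $\varphi=(f/|g'|)\circ g^{-1}$ and $\tilde\varphi$, extended by zero, have bounded $\eta$-H\"older norms. Taking $\chi=\varphi-\tilde\varphi$ in \eqref{eq:jackson} then yields
\begin{equation}\label{eq:phi}
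W_1(\varphi,\tilde\varphi)\le\|\varphi-\tilde\varphi\|_2\le Cm^{-\eta}.
\end{equation}

Second, we show that $W_1(f,\tilde f)\le(4/\delta)W_1(\varphi,\tilde\varphi)$. Let $s,\tilde s:(0,1)\to[\log\delta,0]$ be the quantile functions of the log-skills. Put $D=s-\tilde s$, so that $\int D=0$ by the normalization. With $\varsigma(t)=1/(1+e^{-t})$, the quantile function of $1-g(\alpha)$ is $\Gamma(v)=\int_0^1\varsigma(s(v)-s(w))\,dw$. Define $\tilde\Gamma$ likewise. The derivative $\varsigma'$ is even and at least $\delta/4$ on $[\log\delta,-\log\delta]$. Therefore
\[
\Gamma(v)-\tilde\Gamma(v)=\int_0^1a(v,w)\big(D(v)-D(w)\big)\,dw
\]
for a symmetric function $a\ge\delta/4$. Multiplying by $\operatorname{sgn}D(v)$, integrating, and symmetrizing gives
\[
\|\Gamma-\tilde\Gamma\|_1\ge\frac\delta8\iint\big(D(v)-D(w)\big)\big(\operatorname{sgn}D(v)-\operatorname{sgn}D(w)\big)\,dv\,dw=\frac\delta4\|D\|_1.
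\]
The left side equals $W_1(\varphi,\tilde\varphi)$, and $W_1(f,\tilde f)=\|e^s-e^{\tilde s}\|_1\le\|D\|_1$. This proves the first assertion. (Without the normalization, the same argument bounds $\|D-\int D\|_1$, which is the Wasserstein distance between the centered log-skills.)

Third, let $f,\tilde f\in\cP$ and $W=W_1(f,\tilde f)$. The first two steps give $W\le Cm^{-\max\{1,\eta\}}$. By \eqref{eq:g}, $|g-\tilde g|+|g'-\tilde g'|\le CW$ on $I$. Since $f=|g'|\,(\varphi\circ g)$ and $\tilde f=|\tilde g'|\,(\tilde\varphi\circ\tilde g)$ on $I$, we conclude from \eqref{eq:phi} that
\[
\|f-\tilde f\|_2\le C\big(\|\varphi-\tilde\varphi\|_2+W^{\min\{1,\eta\}}\big)\le Cm^{-\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up}]
Disjoint probes give independent and identically distributed observations. Let $b,A_0,A_1$ be the expectations of $\hat b,\hat A_0,\hat A_1$. Each estimate averages at least $\sqrt n$ terms of Euclidean or Frobenius norm at most $1$. By Chebyshev's inequality, all three are within $\varepsilon$ of their expectations with probability at least $1-3n^{-1/4}$. Assume that this event occurs.

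View $\xi\in\R^\Omega$ as a statistic on $\sT_L$. The three branches of a probe are independent given the skill of its root, so
\begin{equation}\label{eq:ritz}
2b^\top\xi-\xi^\top(zA_0-A_1)\xi=\int\big(2u_\xi-(z-g)u_\xi^2\big)d\mu
=\Phi_f(z)-\int(z-g)\Big(u_\xi-\frac1{z-g}\Big)^2d\mu.
\end{equation}
The matrix $zA_0-A_1$ is positive semidefinite. The matrix $\hat A=z\hat A_0-\hat A_1+5\varepsilon\,\mathrm{Id}$ exceeds it by a matrix with eigenvalues in $[\varepsilon,9\varepsilon]$. Thus $\hat A$ is positive definite, and $\hat\Phi(z)=\max_\xi\{2\hat b^\top\xi-\xi^\top\hat A\xi\}$. By \eqref{eq:ritz},
\[
\hat\Phi(z)\le\Phi_f(z)+\max_\xi\{2\varepsilon\|\xi\|_2-\varepsilon\|\xi\|_2^2\}=\Phi_f(z)+\varepsilon.
\]
The statistic of Lemma \ref{lem:approx} has $\|\xi\|_2\le2^me^{CmL}$, and it shows that
\[
\hat\Phi(z)\ge\Phi_f(z)-Ce^{-cm}-2\varepsilon\|\xi\|_2-9\varepsilon\|\xi\|_2^2.
\]
Since $\varepsilon\le e^{-mL/(8c_*)}$, a small enough $c_*$ gives $\sup_{[2,3]}|\hat\Phi-\Phi_f|\le Ce^{-cm}$. Step 3 then ensures that $\sup_{[2,3]}|\Phi_{\hat f}-\Phi_f|\le Ce^{-cm}$, and Lemma \ref{lem:stab} applies. The losses are bounded and $m\le c_*\log n$, so the exceptional event is absorbed into the constants.
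\end{proof}

\subsection{A theta function identity}

Let $\operatorname{dn}$ be the Jacobi elliptic function of modulus $\sqrt{1-\delta^2}$, with quarter periods $\mathsf K$ and $\ii\mathsf K'$. Put
\[
x(\theta)=\operatorname{dn}(\mathsf K\theta/\pi),\qquad\tau=2\pi\mathsf K'/\mathsf K,\qquad\beta=\tau/2.
\]
We use the following standard facts \cite[\S22.4]{DLMF}. The function $x$ is even and elliptic of order two, with periods $2\pi$ and $2\ii\tau$. It decreases from $1$ to $\delta$ on $[0,\pi]$, with $x'<0$ on $(0,\pi)$. It has a pole at $\ii\tau/2$ and a zero at $\pi+\ii\tau/2$, and
\begin{equation}\label{eq:dn}
x(\theta+\ii\tau)=-x(\theta),\qquad x(\pi-\theta)=\delta/x(\theta).
\end{equation}
We also use the theta functions of nome $e^{-\tau}$,
\[
\vartheta_1(\phi)=2\sum_{j\ge0}(-1)^je^{-\tau(j+1/2)^2}\sin((2j+1)\phi),\qquad
\vartheta_4(\phi)=1+2\sum_{j\ge1}(-1)^je^{-\tau j^2}\cos(2j\phi).
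\]
Both $\vartheta_1(\phi)/\sin\phi$ and $\vartheta_4(\phi)$ are positive on $\R$. For a constant $\kappa>0$, they have the classical expansions \cite[(20.5.13), (22.2.4), (22.11.1)]{DLMF}
\begin{equation}\label{eq:classical}
\frac{\vartheta_4'(\phi)}{\vartheta_4(\phi)}=2\sum_{j\ge2\text{ even}}\frac{\sin j\phi}{\sinh(j\tau/2)},\qquad
\kappa\,\frac{\vartheta_1(\phi)}{\vartheta_4(\phi)}=2\sum_{j\ge1\text{ odd}}\frac{\sin j\phi}{\sinh(j\tau/2)}.
\end{equation}

A player with \emph{angle} $\theta$ has skill $x(\theta)$. Against a player with angle $\phi$, this player wins exactly $\omega$ of the $k$ games with probability
\[
K_\omega(\theta,\phi)=2^{-k}\binom k\omega(1+S)^\omega(1-S)^{k-\omega},\qquad
S=S(\theta,\phi)\triangleq\frac{x(\theta)-x(\phi)}{x(\theta)+x(\phi)}.
\]
For real $\phi$, \eqref{eq:dn} shows that the only poles of $S(\cdot,\phi)$ are $\pm\phi+\ii\tau$, modulo periods. By compactness, $S$ is bounded for $|\operatorname{Im}\theta|\le3\tau/4$ and real $\phi$. The same holds with the variables exchanged. The Fourier coefficients of $K_\omega$ are therefore $O(e^{-(3\tau/4)\max\{|j|,|l|\}})$, and
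\begin{equation}\label{eq:analytic}
\sum_{j,l\in\mathbb Z}|\hat K_\omega(j,l)|\,e^{\beta\max\{|j|,|l|\}}\le C.
\end{equation}
After multiplication by a power of $\vartheta_1$, much more is true.

\begin{lemma}[Theta Identity]\label{lem:theta}
For real $\theta$ and $\phi$, we have $-x'(\phi)/x(\phi)=\kappa\vartheta_1(\phi)/\vartheta_4(\phi)$ and
\[
\kappa\,\vartheta_1(\phi)\,S(\theta,\phi)=-\vartheta_4'(\phi)+4\vartheta_4(\phi)\sum_{j\ge1}\frac{\cos j\theta\,\sin j\phi}{\sinh j\tau}.
\]
\end{lemma}

\begin{proof}
By analyticity, we may take $\phi\in(0,\pi)$. Put $\psi=-x'(\phi)/x(\phi)$. The residue of $S(\cdot,\phi)$ at $\pm\phi+\ii\tau$ is $\mp2/\psi$. For $j\ge1$, integrate $S(\theta,\phi)e^{\ii j\theta}$ around the rectangle with corners $\pm\pi$ and $\pm\pi+2\ii\tau$. This gives
\[
(1-e^{-2j\tau})\,\frac1{2\pi}\int_{-\pi}^\pi S(\theta,\phi)e^{\ii j\theta}\,d\theta=\frac4\psi\,e^{-j\tau}\sin j\phi.
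\]
Since $S$ is even in $\theta$, there is a number $S_0=S_0(\phi)$ such that
\[
\psi S(\theta,\phi)=S_0+4\sum_{j\ge1}\frac{\cos j\theta\,\sin j\phi}{\sinh j\tau},\qquad|\operatorname{Im}\theta|<\tau.
\]
Now $S=1$ at $\theta=\ii\tau/2$ and $S=-1$ at $\theta=\pi+\ii\tau/2$. Hence
\[
\pm\psi=S_0+2\sum_{j\ge1}(\pm1)^j\frac{\sin j\phi}{\sinh(j\tau/2)}.
\]
Subtracting and adding these two equations, and using \eqref{eq:classical}, we get $\psi=\kappa\vartheta_1/\vartheta_4$ and $S_0=-\vartheta_4'/\vartheta_4$.
\end{proof}

From now on, integrals over angles use the uniform probability measure on the circle. Let $r=k+\lceil\eta\rceil$, and let $\rho$ be the probability density proportional to $\vartheta_1^{2r}$. The Fourier coefficients of theta functions decay at a Gaussian rate. So every fixed product $\vartheta$ of theta functions and their derivatives, and in particular $\rho$, satisfies
\begin{equation}\label{eq:gauss}
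\sum_l|\hat\vartheta(l)|\,e^{a|l|}\le e^{Ca^2}\qquad\text{for all }a\ge\beta.
\end{equation}
Call a kernel $V(\theta,\phi)$ \emph{banded} if, for each $b<\tau$, there is a constant $C_b$ such that
\begin{equation}\label{eq:banded}
\sum_{j,l}|\hat V(j,l)|\exp\Big(b|j|+a\big||j|-|l|\big|\Big)\le e^{C_ba^2}\qquad\text{for all }a\ge\beta.
\end{equation}

\begin{lemma}[Banded Likelihood]\label{lem:banded}
Each kernel $K_\omega(\theta,\phi)\rho(\phi)$ is banded.
\end{lemma}

\begin{proof}
Banded kernels form a vector space that contains the constants. By \eqref{eq:gauss}, this space is closed under multiplication by theta functions of $\phi$ and their derivatives. It is closed under $\partial_\phi$, because $|l|\le|j|+||j|-|l||$ is absorbed by slightly increasing $b$ and $a$.

Let $V_h=\vartheta_1(\phi)^{2h-1}S^h$ for $h\ge1$. The series in Lemma \ref{lem:theta} involves only frequencies with $|j|=|l|$, so $V_1$ is banded. By the same lemma, $\partial_\phi S=\frac{\kappa\vartheta_1}{2\vartheta_4}(1-S^2)$. It follows that
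\[
V_{h+1}=\vartheta_1^{2h+1}S^{h-1}-\frac{2\vartheta_4}{h\kappa}\Big(\vartheta_1\,\partial_\phi V_h-(2h-1)\vartheta_1'V_h\Big).
\]
By induction, every $V_h$ is banded. Finally, $K_\omega$ is a polynomial of degree $k$ in $S$, and $2r\ge2k-1$.
\end{proof}

\subsection{Two PDFs and an approximate symmetry}

Let $M$ be a large even integer and $0<\epsilon\le1/2$. Define
\[
w_\pm(\theta)\triangleq\frac{1\pm\epsilon\cos M\theta}{1\pm\epsilon\hat\rho(M)},
\]
and let $f_\pm$ be the PDF of $x(\theta)$ when $\theta$ has density $\rho w_\pm$.

\begin{lemma}[Membership and Separation]\label{lem:pair}
If $\epsilon=M^{-\eta}/2$, then $f_\pm\in\cP$ and $\|f_+-f_-\|_2\ge cM^{-\eta}$. If $\epsilon=1/2$, then $f_\pm\in\cQ$ and $W_1(f_+,f_-)\ge c/M$.
\end{lemma}

\begin{proof}
The densities $\rho w_\pm$ are invariant under $\theta\mapsto\pi-\theta$, so \eqref{eq:dn} gives the required geometric mean. An even, $2\pi$-periodic, real-analytic function is an analytic function of $y=\cos\theta$ on $[-1,1]$. By Lemma \ref{lem:theta}, $dx/dy=\kappa x\vartheta_1/(\vartheta_4\sin\theta)>0$. Thus $y\mapsto x$ is an analytic diffeomorphism of $[-1,1]$ onto $I$, and
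\[
f_\pm(x(\theta))=A(y)\,\sin^{2r-1}\theta\;w_\pm(\theta),\qquad0\le\theta\le\pi,
\]
for a fixed analytic function $A$. In particular, $f_\pm\le C$.

Since $d/dy=-(\sin\theta)^{-1}d/d\theta$, the $j$th derivative in $y$ of $\sin^{2r-1}\theta\cos M\theta$ is $O(M^j\sin^{2r-1-2j}\theta)$. For $j\le\lceil\eta\rceil$, it is $O(M^j)$ and vanishes at $y=\pm1$. With $s=\lceil\eta\rceil-1$, the $s$th derivative of the extension by zero therefore changes over a distance $t$ by at most $C\min\{M^s,M^{s+1}t\}\le CM^\eta t^{\eta-s}$. The same argument bounds the H\"older norm of $\sin^{2r-1}\theta$ by a constant. This proves both membership claims for $B\ge B_0$.

For the separation, consider $\chi=\sin^2\theta\cos M\theta$ as a function of $x$. It is bounded by $1$ and is $CM$-Lipschitz. Since $w_+-w_-=2\epsilon\cos M\theta+O(\epsilon|\hat\rho(M)|)$, we have, as $M\to\infty$,
\[
\int_I\chi\,(f_+-f_-)\,dx=\epsilon\Big(\int\rho\sin^2\theta+o(1)\Big)\ge c\epsilon.
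\]
Both separation bounds follow.
\end{proof}

Let $\langle j\rangle$ be the distance from $j$ to $M\mathbb Z$. For $a\ge0$, define
\[
\|u\|_{(a)}\triangleq\sum_j|\hat u(j)|\,e^{a\langle j\rangle}.
\]
These norms increase with $a$ and dominate the supremum norm. They are submultiplicative because $\langle\cdot\rangle$ is subadditive. Moreover, $\|w_\pm\|_{(a)}\le3$ for every $a$.

Let $\sigma$ be the operator that multiplies $\hat u(j)$ by $\sigma_j$, where $\sigma_j=1$ if $\cos(\pi j/M)\ge0$ and $\sigma_j=-1$ otherwise. It reverses the sign of the frequencies near odd multiples of $M$. It is an involution and an isometry for each norm, and it preserves real functions, constants, and integrals. By \eqref{eq:gauss},
\begin{equation}\label{eq:w}
\|w_--\sigma w_+\|_{(0)}\le C|\hat\rho(M)|\le e^{Ca^2-aM/2}\qquad(a\ge\beta).
\end{equation}

We now define games between players who carry signs. Set $K_\omega^{++}=K_\omega^{--}=K_\omega$. Obtain $K_\omega^{-+}$ by applying $\sigma$ to $K_\omega$ in its first variable, and $K_\omega^{+-}$ by applying it in the second. Then $\sum_\omega K_\omega^{st}=1$ and $K_\omega^{st}(\theta,\phi)=K_{k-\omega}^{ts}(\phi,\theta)$. By \eqref{eq:analytic},
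\begin{equation}\label{eq:twist}
\sup|K_\omega^{st}-K_\omega|\le Ce^{-\beta M/2},\qquad\sup_\phi\|K_\omega^{st}(\cdot,\phi)\|_{(\beta)}\le C.
\end{equation}
Since $K_\omega\ge(\delta/2)^k$, the $K_\omega^{st}$ are valid outcome probabilities for large $M$. We identify a kernel with the operator that integrates over its second variable. Thus $K_\omega^{-+}=\sigma K_\omega$ and $K_\omega^{+-}=K_\omega\sigma$.

\begin{lemma}[Approximate Symmetry]\label{lem:sym}
For all $a\ge\beta$, signs $s,t$, outcomes $\omega$, and functions $u,u_1,u_2,\dots$ of finite norm,
\begin{align}
\Big\|\sigma\Big(\prod_vu_v\Big)-\prod_v\sigma u_v\Big\|_{(0)}&\le2e^{-aM/2}\prod_v\|u_v\|_{(a)},\label{eq:s1}\\
\|\sigma(\rho u)-\rho\,\sigma u\|_{(0)}&\le e^{Ca^2-aM/2}\|u\|_{(a)},\label{eq:s2}\\
\|K_\omega^{st}(\rho u)\|_{(a+\beta)}&\le e^{Ca^2}\|u\|_{(a)},\label{eq:s3}\\
\|K_\omega^{-t}(\rho u)-\sigma K_\omega^{+t}(\rho u)\|_{(0)}&\le e^{Ca^2-aM/2}\|u\|_{(a)}.\label{eq:s4}
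\end{align}
The products are finite, and $C$ does not depend on $a$ or $M$.
\end{lemma}

\begin{proof}
We have $\sigma_{\sum j_v}=\prod\sigma_{j_v}$ unless $\sum\langle j_v\rangle\ge M/2$. Expanding in Fourier series gives \eqref{eq:s1}. Similarly, $\sigma_{l+j}=\sigma_l$ unless $|j|+\langle l\rangle\ge M/2$. Together with \eqref{eq:gauss}, this gives \eqref{eq:s2}.

Write $K=K_\omega$ and $V(\theta,\phi)=K(\theta,\phi)\rho(\phi)$. The $j$th Fourier coefficient of $K(\rho u)$ is $\sum_l\hat V(j,l)\hat u(-l)$. Observe that
\[
(a+\beta)\langle j\rangle\le\beta|j|+a\big||j|-|l|\big|+a\langle l\rangle,
\]
and that $\sigma_j=\sigma_{-l}$ unless $||j|-|l||+\langle l\rangle\ge M/2$. Hence Lemma \ref{lem:banded} and \eqref{eq:banded} give
\begin{equation}\label{eq:s5}
\|K(\rho u)\|_{(a+\beta)}\le e^{Ca^2}\|u\|_{(a)},\qquad
\|K(\rho\,\sigma u)-\sigma K(\rho u)\|_{(0)}\le e^{Ca^2-aM/2}\|u\|_{(a)}.
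\end{equation}
This proves \eqref{eq:s3}, except when $(s,t)=(+,-)$. In that case, put $R=\sigma(\rho u)-\rho\,\sigma u$, so that
\[
K^{+-}(\rho u)=K(\rho\,\sigma u)+KR.
\]
The first term is bounded by \eqref{eq:s5}. For the second, $\langle j\rangle\le M/2$ and \eqref{eq:analytic} give
\[
\|KR\|_{(a+\beta)}\le e^{aM/2}\|KR\|_{(\beta)}\le Ce^{aM/2}\|R\|_{(0)},
\]
and \eqref{eq:s2} completes the proof of \eqref{eq:s3}.

The left side of \eqref{eq:s4} is zero if $t=+$. If $t=-$, it equals $\|\sigma K(\rho u)-K(\rho\,\sigma u)-KR\|_{(0)}$. This is bounded by \eqref{eq:s5}, \eqref{eq:s2}, and $\|KR\|_{(0)}\le C\|R\|_{(0)}$.
\end{proof}

\subsection{Hybrid tournaments and the proof of Proposition \ref{prop:low}}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Let $M=2\lceil C_3\log n/L\rceil$, where $C_3$ is a large constant, and take either pair from Lemma \ref{lem:pair}. The separation bounds hold, so it remains to bound the total variation distance. The numbers of wins on the edges are sufficient statistics, and we treat them as the outcomes.

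For $0\le i\le n$, define a hybrid tournament in which players $1,\dots,i$ have sign $-$ and the others have sign $+$. The angles are independent, with density $\rho w_s$ for a player of sign $s$. Given the angles, the outcomes are independent, and an edge with signs $s,t$ uses the probabilities $K_\omega^{st}$. Let $\P_i$ be the law of the outcomes. Then $\P_0$ and $\P_n$ are the BTL laws under $f_+$ and $f_-$. We bound $\mathsf{TV}(\P_{i-1},\P_i)$ in two cases.

\smallskip\emph{Case 1: $L\ge2$ and $N_L(i)$ is a tree.} Root this tree at $i$. Condition on the angles of all players at distance at least $L$ from $i$, and on the outcomes between two such players. These variables have the same law in both hybrids. The remaining edges are exactly those of $N_L(i)$. Fix a pattern of outcomes on them.

For $v\ne i$ in the tree, let $t$ be its sign, $s$ the sign of its parent, and $\omega$ the number of wins of the parent against $v$. If $v$ is at distance $L$, put $u_v=K_\omega^{st}(\cdot,\theta_v)$. Otherwise, put
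\[
F_v=w_t\prod_{v'\text{ child of }v}u_{v'},\qquad u_v=K_\omega^{st}(\rho F_v).
\]
Let $n_v$ be the number of vertices in the subtree of $v$. By \eqref{eq:twist}, \eqref{eq:s3}, and induction on $h$, a vertex at distance $L-h$ satisfies
\begin{equation}\label{eq:msg}
\|u_v\|_{((h+1)\beta)}\le e^{CL^2n_v},\qquad\text{and, if }h\ge1,\qquad\|F_v\|_{(h\beta)}\le e^{CL^2n_v}.
\end{equation}
Indeed, each vertex contributes one factor $\|w_t\|_{(h\beta)}\le3$ and one factor $e^{Ch^2\beta^2}$. These bounds hold for every assignment of signs.

Changing the sign of $i$ affects only the functions $u_v$ of its children, and leaves their $F_v$ unchanged. Write $u_v$ and $u_v'$ for these functions before and after the change, and put $F=w_+\prod_vu_v$, with the product over the children of $i$. The conditional probabilities of the pattern in the two hybrids are $\int\rho F$ and $\int\rho w_-\prod_vu_v'$. Let $a=(L-1)\beta$. Each of the following three replacements changes the value by at most $\exp(CL^2|N_L(i)|-aM/2)$:
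\[
\int\rho\,w_-\prod_vu_v'\ \longrightarrow\ \int\rho\,(\sigma w_+)\prod_v\sigma u_v\ \longrightarrow\ \int\rho\,\sigma F\ \longrightarrow\ \int\sigma(\rho F)=\int\rho F.
\]
For the first, replace one factor at a time, using \eqref{eq:w} and \eqref{eq:s4} with $u=F_v$. The second uses \eqref{eq:s1}, and the third uses \eqref{eq:s2}. All norms that appear are bounded by \eqref{eq:msg}.

There are at most $(k+1)^{|N_L(i)|}$ patterns, and $a\ge L\beta/2$. Summing over the patterns and using condition (i), we obtain, for $C_3$ large enough,
\[
\mathsf{TV}(\P_{i-1},\P_i)\le\exp(C\log n-\beta LM/4)\le n^{-2}.
\]

\emph{Case 2: $L=1$ or $N_L(i)$ is not a tree.} Condition on all other angles and on all outcomes that do not involve $i$. By \eqref{eq:twist}, replacing $K^{st}_\omega$ with $K_\omega$ on the edges at $i$ changes either conditional law by at most $C|N_1(i)|e^{-\beta M/2}$ in total variation. After this replacement, a pattern $(\omega_v)$ has probabilities $\int\rho w_\pm F$, where now $F=\prod_{v\sim i}K_{\omega_v}(\cdot,\theta_v)$. By \eqref{eq:analytic} and \eqref{eq:gauss}, we have $\sum_j|\widehat{\rho F}(j)|e^{\beta|j|}\le C^{|N_1(i)|}$. Hence
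\[
\Big|\int\rho\,(w_+-w_-)F\Big|\le C\big(|\widehat{\rho F}(M)|+|\hat\rho(M)|\big)\le C^{|N_1(i)|}e^{-\beta M}.
\]
Condition (i) implies $|N_1(i)|\le5\log n/L$. Summing over the patterns gives, for $C_3$ large enough,
\[
\mathsf{TV}(\P_{i-1},\P_i)\le\exp(C\log n/L-\beta M/2)\le n^{-2/L}.
\]

By condition (ii), Case 2 occurs at most $n^{1/L}$ times. Therefore $\mathsf{TV}(\P_0,\P_n)\le n^{-1}+n^{-1/L}\le2n^{-1/L}$.
\end{proof}

\section{Upper bounds for skill density estimation}\label{app:up}

\subsection{Upper bounds in Theorems \ref{thm:mse} and \ref{thm:w}}

Write $\lambda=np$. By \eqref{eq:caps}, $\log^*E_{\ell+1}\ge\log^*\lambda+\ell=\log^*n$. Hence $E_{\ell+1}>\log n\ge m_*$, and $L\le\ell+1\le2\ell$. Thus $mL\le4c_1\log n\le c_*\log n$ if $c_1$ is small. By Proposition \ref{prop:up}, applied conditionally on $G$, it suffices to show that Step 1 finds at least $\sqrt n$ probes with probability $1-O(n^{-1/2})$.

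At least $n/2$ players are unused at all times. When a player is about to receive $D$ children, no pair between that player and an unused player has been examined. Each of the $D$ groups has at least $n/(4D)$ members. So, given the past, each group independently contains an opponent with probability at least
\[
1-e^{-\lambda/(4D)}\ge\tfrac18\min\{1,\lambda/D\}.
\]
Since $\lambda\ge\lambda_0$, this is at least $c$ at the root of the probe and when $D=D_1$. When $D=D_i$ with $i\ge2$, it is at least $ce^{-D_{i-1}}$. A copy of $\sT_L$ has $m/m_{i-1}$ edges of the latter kind for each $i$, and
\[
\sum_{i=2}^L\frac{m}{m_{i-1}}D_{i-1}=\sum_{i=2}^L\frac m{m_{i-2}}\le2m.
\]
Each attempt therefore succeeds with conditional probability at least $c^{4m}e^{-4m}$, which exceeds $n^{-1/4}$ if $c_1$ is small. The number of successes dominates a binomial variable with mean at least $n^{3/4}/(16m)$. Chebyshev's inequality finishes the proof. \qed

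\subsection{Upper bounds in Theorem \ref{thm:reg}}

Here we put $\ell=\log\log n/\log d\ge1$ and $m_*=\lfloor c_1\log n/\ell\rfloor$, and use \eqref{eq:D} with $E_i=d-1$ for all $i$. Then $L=\lceil\log m_*/\log(d-1)\rceil\le3\ell$, so $mL\le6c_1\log n\le c_*\log n$ for small $c_1$.

Since $L\le1+\log_2\log n$, the girth exceeds $2L+3$ for large $n$. Every $N_{L+1}(i)$ is thus a full $d$-regular tree of depth $L+1$, and it contains a probe. A neighborhood of radius $2L+2$ has at most $d^{2L+3}\le(\log n)^9$ vertices. Greedy selection therefore gives at least $n/(\log n)^9\ge\sqrt n$ disjoint neighborhoods of radius $L+1$, and Proposition \ref{prop:up} applies. \qed

\section{Minimax lower bounds via Le Cam's method}\label{app:low}

Suppose that two parameters are at distance $\Delta$ in a metric, and that their data laws are within total variation distance $1/2$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them \cite[Chapter 2]{Tsybakov}. The PDFs in Proposition \ref{prop:low} do not depend on $G$, and the law of $G$ does not depend on the PDF. So it suffices to verify conditions (i) and (ii), with probability $1-o(1)$, for some $L\le\log\log n$ with $L\ge c\ell$.

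\subsection{Lower bounds in Theorems \ref{thm:mse} and \ref{thm:w}}

Let $\lambda=np$ and $L=\max\{1,\lfloor\ell/6\rfloor\}$, so that $\ell/12\le L\le\log^*n$. The size of $N_L(i)$ is stochastically dominated by the size, up to generation $L$, of a branching process with $\mathrm{Binomial}(n,p)$ offspring. The offspring generating function is at most $e^{\lambda(s-1)}$. Hence
\[
\E\big[e^{L^2|N_L(i)|}\big]\le e^{a_L},\qquad\text{where}\quad a_0=L^2,\quad a_{j+1}=L^2+\lambda(e^{a_j}-1).
\]
If $L=1$, then $a_L\le1+2\lambda\le3\log n$. If $L\ge2$, put $b_0=\max\{L^2,\lambda\}$ and $b_{j+1}=\exp(\exp b_j)$. Since $2b_je^{b_j}\le b_{j+1}$, induction gives $a_j\le b_j$. As $\log^*(L^2)\le L$ and $3L\le\ell-2$, we have
\[
\log^*b_L=\log^*b_0+2L\le\log^*\lambda+3L\le\log^*n-2<\log^*(\log n).
\]
Thus $a_L<\log n$. In both cases, Markov's inequality and a union bound show that (i) fails with probability at most $n\cdot n^3\cdot n^{-5}=1/n$.

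If $N_L(i)$ contains a cycle, then some path starting at $i$, with $j\le2L+1$ vertices, has an additional edge from its last vertex to an earlier one. The expected number of such players is therefore at most
\[
\sum_{j\le2L+1}j\lambda^j\le(2L+1)^2(\log n)^{2L+1}=o(n^{1/L}),
\]
where we used $L\le\log^*n$. By Markov's inequality, (ii) holds with probability $1-o(1)$, uniformly in $p$. \qed

\subsection{Lower bounds in Theorem \ref{thm:reg}}

Let $\ell=\log\log n/\log d$ and $L=\max\{1,\lfloor\ell/3\rfloor\}$, so that $\ell/6\le L\le\log\log n$. By the girth assumption, every $N_L(i)$ is a tree. If $L=1$, then $|N_1(i)|=d+1\le2\log n$. Otherwise, $L^2|N_L(i)|\le2L^2d^L\le2d^{2L}\le2\log n$. Both conditions hold. \qed

\begin{thebibliography}{99}
\small
\bibitem{JMS} A. Jadbabaie, A. Makur, and D. Shah, ``Estimation of skill distributions,'' arXiv:2006.08189, 2020.
\bibitem{Zermelo} E. Zermelo, ``Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol. 29, 1929.
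\bibitem{BT} R. A. Bradley and M. E. Terry, ``Rank analysis of incomplete block designs: I. The method of paired comparisons,'' \emph{Biometrika}, vol. 39, 1952.
\bibitem{DLL} R. Diel, S. Le Corff, and M. Lerasle, ``Learning latent structure of large random graphs,'' arXiv:1707.01365, 2017.
\bibitem{LLV} S. Le Corff, M. Lerasle, and E. Vernet, ``A Bayesian nonparametric approach for generalized Bradley-Terry models in random environment,'' arXiv:1808.08104, 2018.
\bibitem{Hengartner} N. W. Hengartner, ``Adaptive demixing in Poisson mixture models,'' \emph{Ann. Statist.}, vol. 25, 1997.
\bibitem{RR} F. Roueff and T. Ryd\'en, ``Nonparametric estimation of mixing densities for discrete distributions,'' \emph{Ann. Statist.}, vol. 33, 2005.
\bibitem{TKV} K. Tian, W. Kong, and G. Valiant, ``Learning populations of parameters,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{VKVK} R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{Proc. ICML}, 2019.
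\bibitem{LK} J. Lee and E. H. Kennedy, ``Minimax rates for learning smooth populations of parameters,'' arXiv:2610.04135, 2026.
\bibitem{CDS} S. Chatterjee, P. Diaconis, and A. Sly, ``Random graphs with a given degree sequence,'' \emph{Ann. Appl. Probab.}, vol. 21, 2011.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem{BeckT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{CC} M. Chertkov and V. Y. Chernyak, ``Loop series for discrete statistical models on graphs,'' \emph{J. Stat. Mech.}, P06009, 2006.
\bibitem{Valiant} L. G. Valiant, ``Holographic algorithms,'' \emph{SIAM J. Comput.}, vol. 37, 2008.
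\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
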